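# A Critical Exponent 3/2 for the Efficiency of Price Formation: a Small-Order Analysis of the Pro-Rata Orderbook Game with Mean-Reverting Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the orderbook game of Lachapelle, Lasry, Lehalle and Lions (pro-rata matching, linear impact, a common waiting cost per share) in the limit of small orders. Order sizes have a density, strategic volume exceeds impatient volume, and the queues are capped at a high level. We ask whether a market that is symmetric between buyers and sellers trades, on average, at the fair price. Suppose that sizes follow a Pareto law of exponent $\alpha>1$ with a large cutoff, and that strategic arrival rates decrease with queue length. Then the answer changes exactly at $\alpha=3/2$. Below this value, all Markov equilibria have the same explicit long-run limit, with no price bias. At and above it, there are exact equilibria whose bias remains a fixed fraction of the spread forever. The dependence of arrivals on the queues may vanish in the limit, provided it does so more slowly than the square root of the order size. Both statements follow from conditions on general size densities. In the efficient regime, with asymptotically constant arrival rates, a small extra flow of small strategic orders thins the book and raises the cost of every market order.

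## 1. Introduction

Electronic orderbooks gather participants of very different sizes. High Frequency Traders (HFT) send many small orders, while Institutional Investors send fewer and larger ones. A basic regulatory question is whether this diversity helps the market to trade at the right price.

Lachapelle, Lasry, Lehalle and Lions [8] address it with a game in which each arriving trader chooses irreversibly between a limit order and a market order. Their numerical experiments suggest three conclusions:

- when all orders have the same size, liquidity imbalances sustain themselves and move transaction prices away from the fair price;
- adding small orders removes this effect, and heterogeneity of market impact alone is responsible;
- Institutional Investors then pay a wider spread.

These conclusions rest on one computed equilibrium per experiment. The symmetry results of [8] assume uniqueness, and its small-order expansion is formal.

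We prove that, in this game with many order sizes, efficiency is governed by the monotonicity of
$$q\longmapsto q\,J(q)^2,$$
where $J(q)$ is the strategic volume carried by orders larger than $q$. All results concern small orders, capped queues, and strategic volume in excess of impatient volume.

- If this function has a positive derivative on an explicit range, *every* equilibrium is efficient (Theorem 4.2). This holds for constant arrival rates too, over long but finite horizons starting from a balanced book.
- If it has a negative derivative throughout and arrivals are mean-reverting, symmetry breaks. Some equilibria trade below the fair price on average, permanently, and others above it (Theorem 4.3).

For Pareto sizes with a large cutoff and mean-reverting arrivals, the two cases meet at the exponent $3/2$. Measured tail exponents of trade sizes are $1.53\pm0.07$ in [5] and $1.4\pm0.1$ in [10]. Our model takes sizes as given, so it does not explain these measurements, but its critical point lies in their range.

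The model belongs to the waiting cost family of [2] and [12]; the interaction of the two queues through order choice already appears in [11]. A single processor sharing queue with strategic entry is solved in [1]. Equilibria of other large-population orderbook games are studied in [4] and [9]. The idea that enough heterogeneity restores uniqueness is due, in a two-sector economy, to Herrendorf, Valentinyi and Waldmann [6], and selection by aggregate noise to Frankel and Pauzner [3]. These results do not cover the present game, which mixes congestion within a queue and complementarity across queues. We know of no earlier criterion for its efficiency. Our proofs use only standard tools: Dynkin's formula, Kakutani's theorem and the stable manifold theorem.

Section 2 describes the model and Section 3 its equations. Section 4 states the main theorems, which Section 5 applies to several markets. Their proofs are in the Appendix.

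## 2. Model

We use the multi-class model of [8] in its reference case, where the waiting cost per share is the same for all classes. We take many classes and make the boundary rules explicit.

**Order sizes.** Fix $M>1$ and continuous positive functions $\rho,\rho^-$ on $[1,M]$. An order has $\varepsilon q$ shares, where $\varepsilon$ is small and $q\in\ell\mathbb Z\cap[1,M]$. The lot $\ell=\ell(\varepsilon)$ tends to $0$ at any rate. Sums over $q$ run over this set. For $\xi\in\mathbb R$, put
$$J(\xi)=\int_1^M q\rho(q)\mathbf 1_{q>\xi}\,dq,\qquad R(\xi)=\int_1^M q^2\rho(q)\mathbf 1_{q<\xi}\,dq,$$
$$v=J(1),\quad v^-=\int_1^M q\rho^-dq,\quad r^-=\int_1^M q^2\rho^-dq,\quad W=v+v^-,\quad m=\frac{r^-+R(M)}{v^-}.$$

**Arrival rates.** Let $x$ and $y$ be the sizes of the ask and bid queues. Strategic sellers of size $q$ arrive at rate $\varepsilon^{-1}\ell\rho(q)f_\varepsilon(x)$, and strategic buyers at rate $\varepsilon^{-1}\ell\rho(q)f_\varepsilon(y)$. Impatient traders, who always send market orders, arrive on each side at rate $\varepsilon^{-1}\ell\rho^-(q)$.

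The functions $f_\varepsilon$ are nonincreasing, take values in $(0,1]$, and converge locally uniformly on $[0,\infty)$ to a $C^1$ function $f$. We assume throughout that
$$v\inf f>v^-. \tag{1}$$
Both constant and decreasing rates are proposed in [8], which studies the former. Queue-dependent rates are documented in [7].

**Transaction prices.** Let $P$ be the fair price, $\delta$ the market depth, and $p_q(x)=q/(x-\varepsilon q)$. A market buy order trades at $P+\delta\varepsilon p_q(x)$ and fills the ask queue pro rata. A market sell order trades at $P-\delta\varepsilon p_q(y)$. A resting share costs $\delta\varepsilon c$ per unit of time, with $c>0$.

**Boundary rules.** Fix any cap $\bar Q$ such that
$$c\bar Q^2>35\,Wm. \tag{2}$$
A queue is *empty* below $2\varepsilon M$ and *full* above $\bar Q$. A market order against an empty queue is lost. A strategic trader whose own queue is full sends a market order. Otherwise, if either queue is empty, the trader joins. At all other states the trader is *free* to choose. The state space is $(\varepsilon\ell\mathbb Z)^2\cap[\varepsilon M,\bar Q+\varepsilon M]^2$. The limits found below do not depend on $\bar Q$.

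We call arrivals *mean-reverting* if
$$f_\varepsilon(y)-f_\varepsilon(x)\ge\beta_\varepsilon(x-y)\quad\text{for }0\le y\le x\le\bar Q+1,\qquad \beta_\varepsilon/\sqrt\varepsilon\to\infty. \tag{3}$$
This allows $f\equiv1$.

## 3. The price formation dynamics

### 3.1 Equilibrium equations

A *profile* gives the probabilities $a_q(x,y)$ and $b_q(x,y)$ that a strategic seller or buyer joins the queue. Market buy orders of size $q$ are then executed at rate $\varepsilon^{-1}\ell\mu_q$, where
$$\mu_q=\mathbf 1_{x\ge2\varepsilon M}\big[\rho^-(q)+f_\varepsilon(y)\rho(q)(1-b_q)\big].$$
The book $X_t=(x_t,y_t)$ is a Markov chain with generator
$$L\phi=\frac\ell\varepsilon\sum_q\Big\{f_\varepsilon(x)\rho(q)a_q\,[\phi(x+\varepsilon q,y)-\phi]+\mu_q\,[\phi(x-\varepsilon q,y)-\phi]\Big\}+(\text{symmetric terms in }y).$$
Let $\delta\varepsilon U$ and $\delta\varepsilon V$ be the expected gains, relative to $P$, of a share resting at the ask and at the bid. Then
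$$LU+\frac\ell x\sum_q q\mu_q\,[p_q(x)-U(x-\varepsilon q,y)]=c, \tag{4}$$
and symmetrically for $V$. A profile is an *equilibrium* if, whenever the trader is free,
$$a_q=1\ \text{ if }\ U(x+\varepsilon q,y)>-p_q(y),\qquad a_q=0\ \text{ if }\ U(x+\varepsilon q,y)<-p_q(y), \tag{5}$$
and symmetrically for $b_q$. No symmetry or monotonicity is imposed on it.

**Proposition 3.1.** *For small $\varepsilon$, every profile has unique values $U,V$, and an equilibrium exists.*

### 3.2 Measuring efficiency

A family of *long-run laws* $\pi_\varepsilon$ is one of the following:

1. the laws of $X_t$ averaged over $t\in[0,T_\varepsilon]$, where $T_\varepsilon\to\infty$ and $T_\varepsilon\le\varepsilon^{-1/2}$, starting from states with $x=y$ bounded away from $0$;
2. when arrivals are mean-reverting, any invariant probability measures.

A typical order rests for a time of order one, so both describe many renewals of the book. Let $\mathcal P^a=\pi_\varepsilon\big[\ell\sum_q q\mu_qp_q(x)\big]$ be the flow of premia paid at the ask, and $\mathcal P^b$ its analogue at the bid. The *price bias* is
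$$\mathcal B_\varepsilon=\frac{\mathcal P^a-\mathcal P^b}{\mathcal P^a+\mathcal P^b}.$$
It is the volume-weighted mean deviation of the transaction price from $P$, divided by the mean effective half-spread.

### 3.3 Continuous approximation

We use the variables
$$s=\frac{x+y}2,\qquad k=x-y,\qquad \xi=-xU,\qquad\eta=-yV,$$
and write $\xi_q=\xi(x+\varepsilon q,y)$. Rule (5) says that a free seller joins if $\xi_q<q(x+\varepsilon q)/(y-\varepsilon q)$. Near the diagonal, $\xi$ and $\eta$ are therefore the sizes of the marginal seller and buyer.

Put $w(s)=(cs^2-r^-)/f(s)$. The formal limit on the diagonal is
$$\dot s=F(s,\xi,\eta),\qquad\dot\xi=G(s,\xi,\eta),\qquad\dot\eta=G(s,\eta,\xi), \tag{6}$$
where
$$F=f(s)\,[J(\xi)+J(\eta)-v]-v^-,\qquad G(s,\xi,\eta)=\frac{f(s)}s\,[\xi J(\xi)+R(\eta)-w(s)].$$
Traders may coordinate on microscopic fluctuations of the book, so $\xi$ and $\eta$ may also have martingale parts that do not vanish. The proofs allow for this.

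## 4. Equilibrium analysis

### 4.1 First order analysis

Let $K(\xi)=\xi J(\xi)-R(\xi)$. The key identity is
$$G(s,\xi,\eta)-G(s,\eta,\xi)=\frac{f(s)}s\,[K(\xi)-K(\eta)]. \tag{7}$$
On $(1,M)$ we have $K'=J-2q^2\rho=(qJ^2)'/J$. Also $K(\xi)=v\xi$ for $\xi\le1$, and $K$ is constant beyond $M$. The factor $2$ counts the two effects of a seller switching to a market order: the ask queue turns over more slowly, and the bid queue collects a premium.

Let $\bar q=71\,Wm/v^-$. We call order sizes

- **dispersed** if $\bar q<M$ and $J(q)>2q^2\rho(q)$ on $[1,\bar q]$;
- **concentrated** if $J(q)<2q^2\rho(q)$ on $[1,M]$.

Put $H(\xi)=\xi J(\xi)+R(\xi)$, so that $H'=J$.

**Proposition 4.1.** *System (6) has exactly one symmetric rest point $(s^*,q^*,q^*)$, given by*
$$2J(q^*)=v+v^-/f(s^*),\qquad c\,s^{*2}=r^-+f(s^*)H(q^*). \tag{8}$$
*If sizes are concentrated, it also has the rest point $(\hat s,\hat\xi,\hat\eta)$ determined by*
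$$f(\hat s)J(\hat\xi)=v^-,\qquad c\hat s^2=r^-+v^-\hat\xi,\qquad\hat\eta=K(\hat\xi)/v, \tag{9}$$
*and $\hat\eta<1<\hat\xi<M$. Both depths satisfy $cs^2\le mv^-$.*

*Proof.* By (1), the first equation in (8) or (9) defines a continuous nonincreasing function of $s$ with values in $(1,M)$. The function $w$ is negative near $0$, strictly increasing where nonnegative, and unbounded. Hence $w(s)=H(q^*(s))$ has exactly one root, and so does the second equation in (9). In the concentrated case, $K(\hat\xi)<K(1)=v$. Thus $\hat\eta<1$ and $K(\hat\eta)=K(\hat\xi)$, and (7) shows that (9) is a rest point. The last bound follows from $qJ(q)\le H(q)\le R(M)$. ∎

### 4.2 Main results

Assumptions (1) and (2) are in force.

**Theorem 4.2 (Efficiency).** *Suppose that sizes are dispersed. For every family of equilibria and every family of long-run laws, as $\varepsilon\to0$,*
$$(x,y,\xi,\eta)\to(s^*,s^*,q^*,q^*)\ \text{ in probability},\qquad\mathcal B_\varepsilon\to0.$$

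**Theorem 4.3 (Permanent mispricing).** *Suppose that sizes are concentrated and arrivals are mean-reverting. There is a family of equilibria, one for each small $\varepsilon$, such that for every family of long-run laws*
$$(x,y,\xi,\eta)\to(\hat s,\hat s,\hat\xi,\hat\eta)\ \text{ in probability},\qquad\mathcal B_\varepsilon\to-\frac{f(\hat s)R(\hat\xi)}{2r^-+f(\hat s)R(\hat\xi)}<0.$$
*Exchanging buyers and sellers gives equilibria with the opposite bias. In particular, the equilibrium is not unique.*

In Theorem 4.3 the two queues have the same limiting length. All strategic buyers use limit orders, so the ask queue is slow. Small sellers therefore use market orders, which makes the bid queue fast and justifies the buyers' choice. The bias is sustained by expectations alone.

## 5. Applications

### 5.1 Power-law order sizes

**Corollary 5.1.** *Let $\rho(q)=q^{-1-\alpha}$ on $[1,M]$ and $\rho^-=\theta\rho$, with $\alpha>1$ and $0<\theta<\inf f$. Assume (2) and mean-reverting arrivals.*

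1. *If $\alpha<3/2$ and $M\ge M_0(\alpha,\theta)$, the bias of every equilibrium tends to $0$.*
2. *If $\alpha\ge3/2$, then for every $M>1$ there are equilibria whose bias has a nonzero limit.*

*Proof.* Here $J(q)=(q^{1-\alpha}-M^{1-\alpha})/(\alpha-1)$ and $2q^2\rho(q)=2q^{1-\alpha}$. If $\alpha\ge3/2$, sizes are concentrated. If $\alpha<3/2$, then $J>2q^2\rho$ exactly for $q<(3-2\alpha)^{1/(\alpha-1)}M$. As $M\to\infty$, $v$ and $v^-$ have positive finite limits, so $\bar q=O(M^{2-\alpha})=o(M)$. Sizes are therefore dispersed for large $M$. ∎

### 5.2 Markets with orders of similar size

If $\rho$ is constant and $M<\sqrt5$, sizes are concentrated. Take mean-reverting arrivals with $f\equiv1$, and $\rho^-=\theta\rho$. As $M\downarrow1$, the limiting bias of Theorem 4.3 tends to $-(1-\theta)/(1+\theta)$. For the ratio $\theta=0.2$ used in the first test of [8], this is two thirds of the half-spread.

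### 5.3 Adding High Frequency Traders

In the efficient limit, a market order of size $q$ costs $q/s^*$ per share, in units of $\delta\varepsilon$. A limit order costs $q^*/s^*$, waiting included.

**Proposition 5.2.** *Let $f\equiv1$ and let sizes be dispersed. Replace $\rho$ by $\rho+t\rho_H$, where $\rho_H\ge0$ is continuous, nonzero and compactly supported in $[1,q^*)$. For small $t>0$, Theorem 4.2 still applies, and both $s^*$ and $q^*/s^*$ strictly decrease.*

*Proof.* The hypotheses are strict inequalities on compact sets, so they persist. Let $v_H=\int q\rho_H\,dq$. Differentiating (8) at $t=0$ gives
$$\partial_tq^*=-\frac{v_H}{2q^*\rho(q^*)},\qquad \partial_t(cs^{*2})=\int q^2\rho_H\,dq+J(q^*)\,\partial_tq^*.$$
Since $J(q^*)>v^-/2$, we have $q^*\le2m\le\bar q$, so $J(q^*)>2q^{*2}\rho(q^*)$. Hence $\partial_t(cs^{*2})<\int q(q-q^*)\rho_H\,dq<0$. Finally, $cs^{*2}>q^*J(q^*)$ gives
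$$\partial_t\log\frac{q^*}{s^*}\le\Big(\frac1{q^*}-\frac{J(q^*)}{2cs^{*2}}\Big)\partial_tq^*<0.\qquad∎$$

The inequality that makes the market efficient thus also makes new HFT flow raise the cost of every market order. Large traders who can wait gain, and impatient ones lose.

## 6. Conclusion

In the pro-rata game with small orders and mean-reverting arrivals, dispersed sizes force every equilibrium to be efficient, while concentrated sizes allow permanent mispricing. For Pareto laws with $\alpha>1$ and a large cutoff, the boundary is $\alpha=3/2$.

The results have limits. We have not proved Theorem 4.3 for exactly constant arrival rates, and in that case Theorem 4.2 says nothing about invariant measures. Size laws with atoms, and densities that are neither dispersed nor concentrated, are not covered. The constant $\bar q$ is crude, so the cutoff $M_0$ that we obtain is very large. The value $3/2$ is derived for linear impact and a common waiting cost.

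## Appendix A. Proofs

Throughout, $\varepsilon$ is small and constants do not depend on it. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(\varepsilon^n)$ for every $n$.

### A.1 Proof of Proposition 3.1

Tag a resting share, and let a market order of size $q$ execute it with probability $\varepsilon q/x$. Let $\tau$ be its execution time.

While the ask queue is not empty, the hazard rate of $\tau$ is bounded below. Once it is empty, the following has probability bounded below: within time $1/2$, at most $\lceil M\rceil$ strategic sellers bring $x$ into $[2\varepsilon M,3\varepsilon M)$, and an impatient buyer then executes the share. Hence, uniformly over profiles and states,
$$\mathbb P(\tau>t)\le Ce^{-t/C}. \tag{10}$$
So (4) has the unique solution $U=\mathbb E[p_q(x_{\tau-})-c\tau]$, where $q$ is the size of the executing order. It is continuous in the profile, and
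$$-C_0\le U,V\le1/\varepsilon. \tag{11}$$
Rule (5) defines a correspondence on a finite product of intervals, with closed graph and nonempty convex values. Kakutani's theorem gives a fixed point. ∎

### A.2 General estimates

**Lemma A.1.** *For any profile, $|k_t|\le|k_0|+\varepsilon^{1/8}$ for all $t\le\varepsilon^{-1/2}$, w.o.p. Under (3), long-run laws satisfy $\pi_\varepsilon[k^2]\le C\varepsilon/\beta_\varepsilon$, and invariant measures satisfy $\pi_\varepsilon[k^4]=o(\varepsilon)$.*

*Proof.* Whichever order is chosen, a seller raises $k$ by $\varepsilon q$ and a buyer lowers it by $\varepsilon q$, unless the order is lost. If $k\ge\varepsilon M$, no buy order is lost. Then
$$Lk\le(f_\varepsilon(x)-f_\varepsilon(y))\,\ell\sum_q q\rho(q)\le0,$$
and symmetrically if $k\le-\varepsilon M$. So $\phi=\cosh(\varepsilon^{-1/4}k)$ satisfies $L\phi\le C\sqrt\varepsilon\,\phi$. The maximal inequality for supermartingales gives the first claim.

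Under (3), the same bound gives
$$Lk^2\le-v\beta_\varepsilon k^2+C\varepsilon,\qquad Lk^4\le-v\beta_\varepsilon k^4+C\varepsilon k^2+C\varepsilon^3.$$
The first inequality bounds the second moment. For an invariant measure, the second then gives $\pi_\varepsilon[k^4]\le C\varepsilon^2/\beta_\varepsilon^2=o(\varepsilon)$. ∎

Call a family of profiles *regular* if $Ls\ge\gamma_0$ on $\{s\le\sigma_0\}$, for some fixed $\gamma_0,\sigma_0>0$. Equilibria are regular: if $s<1/(2C_0)$, all strategic traders join by (5) and (11), and (1) applies.

**Lemma A.2.** *Take a regular family and $0<\sigma\le\sigma_0$. Started from $s\ge\sigma$, the book satisfies $s_t\ge\sigma/2$ for all $t\le\varepsilon^{-1/2}$, w.o.p. Invariant measures give exponentially small mass to $\{s<\sigma/2\}$. The values $U,V$ are bounded on $\{s\ge\sigma,\ |k|\le\sigma/4\}$.*

*Proof.* For small fixed $\zeta>0$, the function $\phi=e^{\zeta(\sigma-s)/\varepsilon}$ satisfies $L\phi\le(C-\phi/C)/\varepsilon$. This gives the first two claims. Starting from the last set, Lemma A.1 now gives $x_t,y_t\ge\sigma/4$ up to time $\varepsilon^{-1/2}$, w.o.p. By (10), the execution premium is then bounded w.o.p., and it never exceeds $1/\varepsilon$. ∎

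A *balanced set* has the form $\{s\ge\sigma,\ |k|\le\kappa_\varepsilon\}$, with $\sigma>0$ fixed and $\kappa_\varepsilon\to0$. A *balanced start* is a family of initial states in such a set. For a regular family, the book then stays in a larger balanced set up to time $\varepsilon^{-1/2}$, w.o.p. All quantities below are polynomially bounded in $1/\varepsilon$, so we discard the exceptional event.

Given the start, a function $e\ge0$ of the state is *negligible* if $\mathbb E\int_0^Te(X_t)\,dt\to0$ for each fixed $T$. We write $\simeq$, $\lesssim$, $\gtrsim$ for relations that hold up to negligible errors.

Put
$$j_a=\ell\sum_q q\rho(q)a_q,\qquad r_a=\ell\sum_q q^2\rho(q)(1-a_q),$$
and define $j_b,r_b$ likewise. Equation (4) gives the exact identity
$$L\xi=-cx+\ell\sum_qq\mu_qp_q(x)+f_\varepsilon(x)\,\ell\sum_q\frac{q\rho(q)a_q\xi_q}{x+\varepsilon q}.$$
Hence, uniformly on balanced sets,
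$$Ls=f(s)(j_a+j_b-v)-v^-+o(1), \tag{12}$$
$$sL\xi=r^--cs^2+f(s)\Big[r_b+\ell\sum_qq\rho(q)a_q\xi_q\Big]+o(1). \tag{13}$$
Also $L\phi(s)=\phi'(s)Ls+o(1)$ for $\phi\in C^1$.

Decisions depend on $\xi_q$, a value at a state that the book need not visit, and $\xi$ is not known to be continuous. The next lemma resolves this. It holds equally for buyers.

**Lemma A.3.** *Take a regular family and a balanced start.*

*(a) The function $\ell\sum_qa_q|\xi_q-\xi|^2$ is negligible. Hence*
$$L\xi\simeq\frac{f(s)}s\,[j_a\xi+r_b-w(s)]. \tag{14}$$

*(b) Fix $M'<M$. Suppose that, for $(x,y)$ in a set $\Omega$, all sellers with $q\ge M'$ join at every $(x',y)$ with $0\le x'-x\le\sqrt\varepsilon$. Then $\mathbf 1_\Omega\,\ell\sum_q|\xi_q-\xi|^2$ is negligible.*

*(c) Let $\Pi$ be a 1-Lipschitz map of $\mathbb R$, possibly depending on the state. If sellers with $q<\Pi\xi_q-o(1)$ do not join, then $j_a\lesssim J(\Pi\xi)$. If on a set $\Omega$ as in (b) this holds and sellers with $q>\Pi\xi_q+o(1)$ do join, then $j_a\simeq J(\Pi\xi)$ and $r_a\simeq R(\Pi\xi)$ on $\Omega$.*

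*Proof.* (a) On balanced sets $\xi$ and $L\xi$ are bounded. So the martingale $Z_t=\xi(X_t)-\int_0^tL\xi(X_u)\,du$ satisfies $\mathbb E\langle Z\rangle_T\le C_T$. The density of $\langle Z\rangle$ is at least $(C\varepsilon)^{-1}\ell\sum_qa_q|\xi_q-\xi|^2$. Then (14) follows from (13) and Cauchy–Schwarz.

(b) We may assume $M'\ge1$. Fix $n$ with $n(M-1)>M$. Consider the sums $Q_1+\dots+Q_n-q_1-\dots-q_n$ with $Q_i\in[M',M]$ and $q_i\in[1,M]$. They fill an interval containing $[1,M]$ in its interior. So each admissible $q$ has at least $\ell^{1-2n}/C$ such representations in $\ell\mathbb Z$.

Fix one of them. With probability at least $\ell^{2n}/C$, the arrivals during a time $\varepsilon$ are exactly strategic sellers of sizes $Q_1,\dots,Q_n$, followed by impatient buyers of sizes $q_1,\dots,q_n$. From $(x,y)\in\Omega$, the book is therefore at $(x+\varepsilon q,y)$ after time $\varepsilon$ with probability at least $\ell/C$. It follows that
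$$\mathbb E\int_0^T\mathbf 1_\Omega\,\ell\sum_q|\xi_q-\xi|^2dt\le C\int_0^T\mathbb E|\xi(X_{t+\varepsilon})-\xi(X_t)|^2dt\le C\varepsilon\,\mathbb E\langle Z\rangle_{T+1}+CT\varepsilon^2.$$

(c) Fix $h>0$. Under the two-sided rule, for small $\varepsilon$,
$$|a_q-\mathbf 1_{q>\Pi\xi}|\le\mathbf 1_{|q-\Pi\xi|\le2h}+h^{-2}|\xi_q-\xi|^2.$$
Sum over $q$, apply (b), and let $h\to0$. Under the one-sided rule, $a_q\mathbf 1_{q\le\Pi\xi}$ obeys the same bound with a factor $a_q$ in the last term, and (a) applies. ∎

**Lemma A.4 (Maximum principle).** *Take a regular family and a balanced start. Let $\Psi$ be polynomially bounded in $1/\varepsilon$, and bounded on balanced sets. If $L\Psi\gtrsim\gamma'$ on $\{\Psi>0\}$ for a constant $\gamma'>0$, then $\limsup\Psi(X_0)\le0$.*

*Proof.* By convexity, $L\Psi^+\ge\mathbf 1_{\Psi>0}L\Psi\gtrsim\Psi^+/C$. Dynkin's formula for $e^{-t/C}\Psi^+(X_t)$ gives $\Psi^+(X_0)\le Ce^{-T/C}+o(1)$, with $C$ independent of $T$. Let $T\to\infty$. ∎

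A bound obtained in this way for all starts in a set holds uniformly on it, since we may choose the worst start for each $\varepsilon$. Functions of $s$ entering $\Psi$ matter only on a compact subinterval of $(0,\infty)$, and are truncated outside it.

**Lemma A.5.** *Long-run laws of a regular family give mass $1-o(1)$ to some balanced set, and $\pi_\varepsilon[(s-s^\circ)Ls]\to0$ for every $s^\circ$. If $(s,r_a,r_b)\to(s^\circ,r_a^\circ,r_b^\circ)$ in probability, then*
$$\mathcal B_\varepsilon\to\frac{f(s^\circ)(r_b^\circ-r_a^\circ)}{2r^-+f(s^\circ)(r_a^\circ+r_b^\circ)}.$$

*Proof.* The first claim follows from Lemmas A.1 and A.2. For the second, $\pi_\varepsilon[L(s-s^\circ)^2]$ is either $0$ or $O(1/T_\varepsilon)$. By the same lemmas, $x$ and $y$ are bounded below outside a set of measure $o(\varepsilon)$, on which premia are $O(1/\varepsilon)$. So $\mathcal P^a\to(r^-+f(s^\circ)r_b^\circ)/s^\circ$, and likewise for $\mathcal P^b$. ∎

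### A.3 Proof of Theorem 4.2

Define $s_1<s_2<\bar Q$ by $cs_1^2=34Wm$ and $cs_2^2=35Wm$. We use $W>2v^-$ and $J(2m)\le R(M)/(2m)\le v^-/2$. The bounds below are uniform on balanced sets and hold for $\eta$ as well as $\xi$.

**Step 1: an upper bound.** Let $\Psi=\xi-2m-2cs^2/v^-$. On $\{\Psi>0\}$, Lemma A.3(c) gives $j_a\lesssim v^-/2$, so $Ls\lesssim-v^-/2$ by (12). Also $L\xi\gtrsim-cs$ by (14). Hence $L\Psi\gtrsim cs$, and Lemma A.4 yields
$$\xi\le2m+2cs^2/v^-+o(1).$$
For $s\le s_2$, the right side stays below $\bar q$ by a fixed margin. All strategic traders with $q\ge\bar q$ therefore join there. Since $\bar q<M$, Lemma A.3 gives
$$Ls\simeq F(s,\xi,\eta),\quad L\xi\simeq G(s,\xi,\eta),\quad L\eta\simeq G(s,\eta,\xi)\qquad\text{on }\{s\le s_2\}. \tag{15}$$

**Step 2: the book does not become deep.** Let $\phi$ be a $C^1$ function that vanishes for $cs^2\le4mv^-$ and satisfies $0\le\phi'\le cs/(4W)$. Let $\Psi=\phi(s)-2m-\xi$, and consider a state with $\Psi>0$.

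- If $cs^2\le4mv^-$, then $\xi<-2m$. By (15) and (1), $sL\xi\lesssim-2mv^-+mv^-$. So $L\Psi\gtrsim mv^-/s$.
- If $cs^2\ge4mv^-$, use $a_q\xi_q\le q+o(1)$, which follows from (5). By (13), $sL\xi\le2mv^--cs^2+o(1)$. Since $Ls\ge-W-o(1)$, we get $L\Psi\gtrsim cs/4$.

Apply Lemma A.4 and take the supremum over $\phi$:
$$\xi\ge-2m+\frac{(cs^2-4mv^-)^+}{8W}-o(1).$$
For $s\ge s_1$ this exceeds $2m$. Applied at the states reached by joining, it gives $j_a,j_b\le v^-/2+o(1)$. Hence
$$Ls\le-v^-/2\qquad\text{for }s\ge s_1. \tag{16}$$
By the exponential estimate of Lemma A.2, a balanced start with $\limsup s<s_2$ stays below some level $s'<s_2$, w.o.p. In Steps 3 and 4 we consider only such starts.

**Step 3: the two sides agree.** Fix $\gamma>0$ and let $\Psi=\xi-\eta-\gamma$. Since sizes are dispersed, the slope of $K$ has a positive lower bound on $(-\infty,\bar q]$. By (7), (15) and Step 1, $L\Psi\gtrsim\gamma/C$ on $\{\Psi>0\}$. Apply Lemma A.4, exchange the two sides, and let $\gamma\to0$. This gives $\xi-\eta\to0$, uniformly for $s\le s'$, for each $s'<s_2$. Therefore
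$$Ls\simeq F(s,\xi,\xi),\qquad L\xi\simeq\frac{f(s)}s\,[H(\xi)-w(s)].$$

**Step 4: locating the marginal trader.** Put $d=s-s^*$ and $d^\pm=\max(\pm d,0)$. On $(0,s_2]$, the ratio $(w(s)-w(s^*))/d$ lies between positive constants $c_1$ and $C_1$. For $\gamma>0$ let
$$\Psi=\xi-q^*-\gamma-N(d^+)^2+\nu(d^-)^2.$$
Below, $\gamma'>0$ denotes a constant depending on $\gamma$. Recall that $H(q^*)=w(s^*)$ and $1<q^*<M$.

- If $\Psi>0$ and $d\ge0$, then $\xi>q^*+\gamma$. So $Ls\lesssim-\gamma'$ and $L\xi\gtrsim\gamma'-Cd$. For large $N$ we get $L\Psi\gtrsim\gamma'$.
- If $\Psi>0$ and $d<0$, then $H(\xi)-w(s)\ge\gamma'+c_1|d|-v\nu d^2$. Also $L(\nu d^2)\gtrsim-2\nu W|d|$. For a small $\nu>0$, independent of $\gamma$ and of the start, we get $L\Psi\gtrsim\gamma'/C$.

The same two estimates, with signs reversed, apply to $q^*-\xi-\gamma-N(d^-)^2+\nu(d^+)^2$. Apply Lemma A.4 and let $\gamma\to0$. Along any balanced start whose depth converges to $s^*+d<s_2$, we obtain
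$$\limsup\xi\le q^*-\nu d^2\ \text{ if }d\le0,\qquad\liminf\xi\ge q^*+\nu d^2\ \text{ if }d\ge0. \tag{17}$$

**Step 5: conclusion.** Apply (17) at the states reached by joining. With (8), (12), (16) and the monotonicity of $f$, it shows the following: on a balanced set, away from any neighbourhood of $s^*$, the quantity $(s-s^*)Ls$ is below a negative constant for small $\varepsilon$.

Lemma A.5 now gives $s\to s^*$ and $k\to0$ in probability. By (17) with $d=0$, we have $\xi,\eta\to q^*$ and $r_a,r_b\to R(q^*)$. Hence $\mathcal B_\varepsilon\to0$. ∎

### A.4 Proof of Theorem 4.3

We first construct an asymmetric solution of (6) at every depth. We then find exact equilibria close to it.

**Lemma A.6.** *Suppose that sizes are concentrated. There are $C^1$ functions $\xi^0,\eta^0$ on $(0,\infty)$, equal to $\hat\xi,\hat\eta$ at $\hat s$, with the following properties. The function $F^0(s)=F(s,\xi^0,\eta^0)$ has the strict sign of $\hat s-s$, and*
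$$F^0\,(\xi^0)'=G(s,\xi^0,\eta^0),\qquad F^0\,(\eta^0)'=G(s,\eta^0,\xi^0). \tag{18}$$
*Moreover $G_\xi-(\xi^0)'F_\xi>0$ at the rest point.*

*Proof. Near $\hat s$.* For $\eta<1$,
$$F=f(s)J(\xi)-v^-,\qquad sG=\xi F+v^-\xi+r^--cs^2,$$
so the equations for $(s,\xi)$ are closed. At the rest point, $F_s\le0$, $F_\xi<0$, $G_s<0$, and
$$\hat s\,(F_sG_\xi-F_\xi G_s)=v^-F_s+2c\hat sF_\xi<0.$$
This block thus has eigenvalues $\lambda_-<0<\lambda_+$. Its characteristic polynomial is negative at $F_s$, so $\lambda_-<F_s$. The third eigenvalue is $f(\hat s)v/\hat s>0$.

The vector field is $C^1$ near this hyperbolic rest point. By the stable manifold theorem, it has an invariant $C^1$ curve tangent to the eigenvector of $\lambda_-$. This curve is a graph over $s$, and at $\hat s$
$$(\xi^0)'=\frac{\lambda_--F_s}{F_\xi}>0,\qquad (F^0)'=\lambda_-,\qquad G_\xi-(\xi^0)'F_\xi=\lambda_+.$$

We continue the curve by (18), dropping superscripts. The equation is locally Lipschitz with linear growth as long as $F$ stays away from $0$. The set $\{\xi=\eta\}$ is invariant, so $\xi>\eta$ throughout. Put $g=\xi J(\xi)+R(\eta)-w(s)$. Recall that $K$ is nonincreasing on $[1,\infty)$, and that $w'>0$ wherever $w\ge0$.

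*To the right of $\hat s$.* Initially $g<0$. While this holds, $\xi$ increases, so $F\le f(s)J(\xi)-v^-$ stays away from $0$. Suppose that $g$ has a first zero. There $\xi'=0$.

If $\eta<1$ at that point, $R(\eta)$ is locally constant. If $\eta\ge1$, then (7) gives $G(s,\eta,\xi)\ge0$, so $\eta'\le0$. In both cases the upper left derivative of $g$ is at most $-w'<0$. This contradicts $g<0$ on the left.

*To the left of $\hat s$.* Initially $g>0$ and $\eta<1$. Continue while $\eta<1$ and $\xi<\hat\xi$, so that $F>0$.

On the interval where $w\ge0$, a zero of $g$ would have $g'=-w'<0$, which is impossible at the first zero met from the right. Where $w<0$, we have $g>0$ whenever $\xi\ge0$. So $\xi'>0$ wherever $\xi\ge0$. Hence $\xi$ stays away from $\hat\xi$, and $F$ stays away from $0$.

If $\eta$ reached $1$, then $\xi>1$, and (7) would give $G(s,\eta,\xi)\ge G(s,\xi,\eta)>0$. Then $\eta'>0$, contradicting $\eta<1$ on the right. ∎

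**Step 1: a modified game.** Fix $\sigma>0$ with $2\sigma<\min(\hat s,1/(2C_0))$. Set
$$\kappa_\varepsilon=(\sqrt\varepsilon/\beta_\varepsilon)^{1/2},\qquad\mathcal N=\{s\ge\sigma,\ |k|\le\kappa_\varepsilon\},\qquad\omega(s)=\gamma e^{N(s-\hat s)^2}.$$
Then $\sqrt\varepsilon\ll\kappa_\varepsilon\to0$. We will choose a constant $\Theta\ge1$, then $N$ large, then $\gamma$ small.

At states of $\mathcal N$, modify (5) by replacing $\xi_q$ with its projection on $[\xi^0-2\omega,\xi^0+2\omega]$. For buyers, use the projection on $[\eta^0-2\Theta\omega,\eta^0+2\Theta\omega]$. These intervals are evaluated at the current $s$. As in A.1, Kakutani's theorem gives a profile that obeys the modified rule, with values still defined by (4).

At free states of $\mathcal N$, the quantities $j_a,r_a,j_b,r_b$ differ from $J(\xi^0),R(\xi^0),J(\eta^0),R(\eta^0)$ by $O(\omega)+o(1)$. So
$$Ls=F^0(s)+O(\omega)+o(1). \tag{19}$$
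The implied constants depend on $\Theta$, but not on $N$ or $\gamma$. If a queue is full, (19) holds as an upper bound. Outside $\mathcal N$, all strategic traders join when $s\le2\sigma$. The family is therefore regular, uniformly for small $\gamma$.

We shall prove that, uniformly on $\mathcal N^+=\{s\ge\sigma,\ |k|\le\kappa_\varepsilon+\varepsilon M\}$,
$$|\xi-\xi^0|\le\omega+o(1),\qquad|\eta-\eta^0|\le\Theta\omega+o(1). \tag{20}$$

**Step 2: excursions are negligible.** Start in $\mathcal N^+$. We claim that the time spent outside
$$\mathcal N^\circ=\{\sigma\le s\le\bar Q-\kappa_\varepsilon,\ |k|\le\kappa_\varepsilon-\sqrt\varepsilon\}$$
is negligible.

Let $\phi=((|k|-\kappa_\varepsilon+2\sqrt\varepsilon)^+)^2$. Then $\phi(X_0)\le C\varepsilon$, and the drift bound of Lemma A.1 gives
$$L\phi\le C\varepsilon-C^{-1}\beta_\varepsilon\kappa_\varepsilon\sqrt\varepsilon\,\mathbf 1_{|k|>\kappa_\varepsilon-\sqrt\varepsilon}.$$
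The expected time in the last set before $T$ is thus $O(\sqrt\varepsilon/(\beta_\varepsilon\kappa_\varepsilon))=O(\kappa_\varepsilon)$.

For the two ends, fix a small $h>0$ and use $((\sigma+h-s)^+)^2$ and $((s-\bar Q+2h)^+)^2$. By regularity and (19), the drift of $s$ points strictly inward on their supports, up to the negligible set just treated. Dynkin's formula bounds the expected time in $\{s<\sigma\}\cup\{s>\bar Q-h\}$ by $Ch+o(1)$. Letting $h\to0$ proves the claim.

**Step 3: proof of (20).** We apply Lemma A.4 to the four functions
$$\Psi=\pm(\xi-\xi^0)-\omega,\qquad\Psi=\pm(\eta-\eta^0)-\Theta\omega.$$
We treat the plus signs; the minus signs are identical. By Step 2 we may work on $\mathcal N^\circ$, where all traders are free. There (19) gives
$$-L\omega\ge2N\omega\,|s-\hat s|\,|F^0|-CN\omega^2-o(1). \tag{21}$$

*Near $\hat s$.* Define
$$E_1=G(s,\xi,\eta)-(\xi^0)'F(s,\xi,\eta),\qquad E_2=G(s,\eta,\xi)-(\eta^0)'F(s,\xi,\eta).$$
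Both vanish at $(s,\xi^0,\eta^0)$. By Lemma A.6 and $\hat\eta<1$, in a neighbourhood of the rest point
$$\partial_\xi E_1\ge\lambda_+/2,\qquad\partial_\eta E_1=0,\qquad\partial_\eta E_2\ge c_2>0,\qquad|\partial_\xi E_2|\le C_2.$$
Choose $\Theta\ge1$ with $c_2\Theta\ge2C_2+1$. Let $\tilde\xi,\tilde\eta$ be the projections of $\xi,\eta$ on the intervals of Step 1.

Fix $d_0>0$ so small that, for $|s-\hat s|\le2d_0$ and small $\omega$, the point $(s,\tilde\xi,\tilde\eta)$ lies in that neighbourhood. We also require that all strategic buyers, and all strategic sellers above some $M'<M$, join there. On $\{|s-\hat s|\le d_0\}$, Lemma A.3 then gives
$$L(\xi-\xi^0)\simeq E_1(s,\tilde\xi,\tilde\eta)+\tfrac fsJ(\tilde\xi)(\xi-\tilde\xi),$$
$$L(\eta-\eta^0)\simeq E_2(s,\tilde\xi,\tilde\eta)+\tfrac fsJ(\tilde\eta)(\eta-\tilde\eta).$$
If $\xi-\xi^0>\omega$, the first right side is at least $\lambda_+\omega/2$. If $\eta-\eta^0>\Theta\omega$, the second is at least $(c_2\Theta-2C_2)\omega\ge\omega$. By (21), $L\Psi\gtrsim\omega/C$ on $\{\Psi>0\}$, provided $N\omega$ is small.

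*Away from $\hat s$.* By (14), (18) and Step 1,
$$L(\xi-\xi^0)\simeq\tfrac fs\,j_a\,(\xi-\xi^0)+O(\omega).$$
This is at least $-C\omega$ when $\xi>\xi^0$, and the same holds for $\eta$. On $[\sigma,\bar Q]\cap\{|s-\hat s|\ge d_0\}$, the product $|s-\hat s||F^0|$ is bounded below. Choose $N$ so that the first term in (21) exceeds $(C+2)\omega$ there. Then choose $\gamma$ so that $N\omega$ is small on $[\sigma,\bar Q+1]$. We get $L\Psi\gtrsim\omega$ on $\{\Psi>0\}$.

Since $\omega\ge\gamma$, Lemma A.4 proves (20).

**Step 4: conclusion.** A trader who joins at a state of $\mathcal N$ leads the book into $\mathcal N^+$, and changes $s$ by $O(\varepsilon)$. By (20), the projections are inactive for small $\varepsilon$. The profile is therefore an exact equilibrium.

This holds for every small $\gamma$, so we may let $\gamma=\gamma_\varepsilon\to0$ slowly. The resulting equilibria satisfy $\xi-\xi^0\to0$ and $\eta-\eta^0\to0$ uniformly on $\mathcal N^+$.

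For any long-run laws, Lemma A.1 gives $\pi_\varepsilon(|k|>\kappa_\varepsilon)\le C\sqrt\varepsilon$. On $\mathcal N$, (19) gives
$$(s-\hat s)Ls\le-|s-\hat s|\,|F^0(s)|+o(1).$$
On $\{s<\sigma\}$ the left side is below a negative constant. Lemma A.5 yields $s\to\hat s$ in probability. Hence $(\xi,\eta)\to(\hat\xi,\hat\eta)$, $r_a\to R(\hat\xi)$ and $r_b\to0$, and Lemma A.5 gives the stated bias. The game is invariant under the exchange of buyers and sellers, which gives the mirror equilibria. ∎
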